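# A Short Proof of the Inner Approximation Theorem for Reserve Deliverability in Cross-Zonal Balancing Capacity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing capacity traded between zones must be deliverable whichever part of it is activated in real time. The inner approximation theorem of Madani, Ruan and Papavasiliou guarantees this for a non-negative combination of secure exchanges whose combined transmission needs fit in the network. Their argument has two stages: a short verification that the combination belongs to an auxiliary polyhedron, and a much longer proof that this membership implies deliverability of the matched bids. We replace both stages by one lemma, which describes deliverability by inequalities that are linear in the net positions and the capacities. The theorem follows by adding these inequalities. The proof uses only elementary calculus and needs no netting or shifting of reserves. The saving lies in the second stage, since the first was already elementary.

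## 1. Introduction

### 1.1. Context and Contributions

System Operators buy reserves before they know where imbalances will occur. When reserves are bought across zones, the grid must be able to carry every activation that may follow. This is the *reserve deliverability requirement*.

In Europe, practitioners enforce it by the method of inscribed boxes, see N-SIDE & SDAC (2022) and Madani et al. (2025). Madani, Ruan & Papavasiliou (2026), hereafter MRP, derive that method and a less conservative one from a general inner approximation theorem, their Theorem 1. We refer throughout to their revised version, which contains the simplest earlier proof known to us. More recently, Van Caelenberg et al. (2026) have compared inscribed boxes with an adaptive robust model.

The theorem concludes that an exchange satisfies the deliverability requirement. MRP express this as membership in the projection of a polyhedron $XSP$, and prove the membership by adding up feasible points. However, $XSP$ involves only all-or-nothing activations, and its auxiliary supplies and demands need not be those of the matched bids. The link with the requirement itself is their Proposition 2. It rests on a reduction to extreme scenarios, a Shifting Lemma, and a Netting Lemma whose proof has two cases and four comparisons of complementary scenarios.

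This paper proves membership and deliverability together, without any of those results. The idea is to test a matching against zonal prices. At given prices, the most costly activation calls on demand exactly in the zones with a positive price. The most valuable response calls on supply in the same zones. The test therefore depends only on supply minus demand, and it does so linearly.

The three-zone example of MRP illustrates the test. The only grid constraint is $\frac13 nr_A+\frac23 nr_B\le 100$, and the exchange $nr=(900,-300,-600)$ satisfies it. A system price of $1$ and a congestion price of $3$ give the zonal prices $(0,-1,1)$. Only $C$ has a positive price, and the test reads $nr_C+300\ge0$. The exchange fails it, so it is not deliverable.

The scope of the simplification is as follows. For membership in the projection of $XSP$ alone, the argument of MRP can be condensed to one line, given at the end of Section 3, and we do not claim a simpler idea for that statement. What becomes simpler is the proof of the whole assertion that the procured reserves can be delivered.

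The tools are classical. Our lemma is an instance of Farkas' lemma, which we prove directly by the least-squares method, as in Dax (1997). Dualizing the real-time problem is standard in adaptive robust optimization, see Bertsimas et al. (2013). The closest use known to us is the polyhedral description of dispatchable regions by Wei et al. (2015). The easy direction of the lemma follows the revenue adequacy argument of Hogan (1992), and the cancellation of common supply and demand is a form of the cancellation law for convex sets of Rådström (1952). We have not seen the resulting price description stated for reserve deliverability.

Section 2 sets out the model and proves the lemma. Section 3 proves the theorem. Section 4 recovers the auxiliary results of MRP and the validity of their two inner approximations. Section 5 concludes.

## 2. Reserve Deliverability as a Family of Price Inequalities

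Subsections 2.1 and 2.2 restate the two formulations of MRP in vector notation. Subsection 2.3 gives one test that applies to both.

### 2.1. Model, Notation and Terminology

Let $N$ be the finite set of zones and $CNE$ the finite set of critical network elements. We write $H$ for the matrix $(PTDF_{k,z})$ of power transfer distribution factors, and $F$ for the vector $(\widetilde{F_k^{\max}})$ of capacities available to reserves. No sign condition is imposed on either.

Vector inequalities and the positive part $v^+=\max(v,0)$ are taken entrywise, and $\mathbf 1$ is the all-ones vector. For $D\ge0$, the box $[0,D]$ is the set $\{d:0\le d\le D\}$. Its *corners* are the vectors $(s_zD_z)_{z\in N}$ with $s\in\{0,1\}^N$.

We say that a zonal supply $S\ge0$ *serves* a zonal demand $d$ *under capacities* $W$ if some $q$ satisfies

$$
0\le q\le S,\qquad \mathbf 1\cdot(q-d)=0,\qquad H(q-d)\le W. \tag{1}
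$$

A *matching* consists of accepted reserve demands $dr_r\ge0$ and accepted reserve supplies $pr_g\ge0$, each located in a zone. Let $D$ and $S$ be their zonal totals. The net position $nr=S-D$ must be *balanced*, meaning that $\mathbf 1\cdot nr=0$.

The matching satisfies the *reserve deliverability requirement* if, for all demand activations in the intervals $[0,dr_r]$, there are supply activations in the intervals $[0,pr_g]$ such that the zonal net injections $y$ satisfy $\mathbf 1\cdot y=0$ and $Hy\le F$. This is the second stage of the model $InitSP$ of MRP.

The zonal totals of these activations range exactly over $[0,D]$ and $[0,S]$. The requirement therefore says that **$S$ serves every point of $[0,D]$ under $F$**.

### 2.2. The Order-book Agnostic Set XSP

For capacities $W$, the polyhedron $XSP[W]$ is defined by the first-stage constraints

$$
\mathbf 1\cdot nr=0,\qquad H\,nr\le W,\qquad nr=S-D, \tag{XSP1–3}
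$$

and, for every scenario $s\in\{0,1\}^N$, by

$$
d_s=(s_zD_z)_{z\in N},\qquad q_s\le S,\qquad y_s=q_s-d_s, \tag{XSP4–6}
$$

$$
\mathbf 1\cdot y_s=0,\qquad Hy_s\le W,\qquad S,D,q_s,d_s\ge0. \tag{XSP7–9}
$$

Here $S,D,q_s,d_s,y_s$ are auxiliary variables, which MRP call $TRS$, $TRD$, $TRSAct$, $TRDAct$ and $nrAct$. We write $XSP$ for $XSP[F]$, and $Proj_{nr}$ for the projection on $nr$.

For given $S,D\ge0$, the constraints (XSP4–9) are solvable exactly when **$S$ serves every corner of $[0,D]$ under $W$**.

### 2.3. The Price Test

A *price pair* is a pair $(\pi,\mu)$ with

$$
\mu\in\mathbb R^{CNE},\quad \mu\ge0,\qquad \pi=\lambda\mathbf 1-H^{\top}\mu\quad\text{for some }\lambda\in\mathbb R .
$$

The set of price pairs depends only on $H$. For all vectors $y$ and $W$,

$$
\pi\cdot y+\mu\cdot W=\lambda\,(\mathbf 1\cdot y)-\mu\cdot(Hy-W). \tag{2}
$$

**Lemma 1 (Price Lemma).** *For $S,D\ge0$ and capacities $W$, the following are equivalent.*

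- *(a) $S$ serves every corner of $[0,D]$ under $W$.*
- *(b) $\pi^+\cdot(S-D)+\mu\cdot W\ge0$ for every price pair $(\pi,\mu)$.*
- *(c) $S$ serves every point of $[0,D]$ under $W$.*

*Proof.* (a) ⇒ (b). Given a price pair, let $d$ be the corner with $d_z=D_z$ where $\pi_z>0$ and $d_z=0$ elsewhere. Take $q$ as in (1). Since $\pi\cdot d=\pi^+\cdot D$ and $\pi\cdot q\le\pi^+\cdot S$,

$$
\pi^+\cdot(S-D)+\mu\cdot W\ \ge\ \pi\cdot(q-d)+\mu\cdot W\ \ge\ 0,
$$

where the last inequality follows from (1) and (2).

(b) ⇒ (c). Fix $d\in[0,D]$. For $q\in[0,S]$, use the imbalance and the overloads as prices:

$$
\lambda=\mathbf 1\cdot(d-q),\qquad \mu=\big(H(q-d)-W\big)^+,\qquad \pi=\lambda\mathbf 1-H^\top\mu .
$$

The function $(t^+)^2$ has derivative $2t^+$, so $\lambda^2+\|\mu\|_2^2$ is a differentiable function of $q$ with gradient $-2\pi$. Choose $q$ to minimize it on the compact box $[0,S]$. Then $q_z=S_z$ where $\pi_z>0$ and $q_z=0$ where $\pi_z<0$, so $\pi\cdot q=\pi^+\cdot S$. Also $\pi\cdot d\le\pi^+\cdot D$. By (b) and (2),

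$$
0\ \le\ \pi^+\cdot(S-D)+\mu\cdot W\ \le\ \pi\cdot(q-d)+\mu\cdot W\ =\ -\lambda^2-\|\mu\|_2^2 .
$$

Hence $\lambda=0$ and $\mu=0$, so $q$ satisfies (1).

(c) ⇒ (a). Corners are points of the box. ∎

## 3. The General Inner Approximation Theorem

We first recall the definition on which the theorem rests.

**Definition 1 (Secure Cross-zonal Capacities; MRP).** Capacities $W$ are *secure* for a balanced exchange $nr$ if $nr\in Proj_{nr}(XSP[W])$.

Part (i) below is the formal conclusion of Theorem 1 of MRP, under the same hypotheses. Part (ii) is the deliverability guarantee, which they obtain from (i) through their Proposition 2.

**Theorem 1 (MRP).** *Let $nr^1,\dots,nr^T$ be balanced exchanges with secure capacities $W^1,\dots,W^T$. Suppose that*

$$
nr=\sum_{i=1}^T f_i\,nr^i,\qquad \sum_{i=1}^T f_i\,W^i\le F,\qquad f\ge0. \tag{INAP}
$$

*Then:*

- *(i) $nr\in Proj_{nr}(XSP)$;*
- *(ii) every matching with net position $nr$ satisfies the reserve deliverability requirement.*

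*Proof.* Let $(\pi,\mu)$ be any price pair. Definition 1 and the implication (a) ⇒ (b) give $\pi^+\cdot nr^i+\mu\cdot W^i\ge0$ for each $i$. Since $f\ge0$ and $\mu\ge0$,

$$
\pi^+\cdot nr+\mu\cdot F\ \ge\ \sum_{i=1}^T f_i\big(\pi^+\cdot nr^i+\mu\cdot W^i\big)\ \ge\ 0 .
$$

By (b) ⇒ (c), whenever $S,D\ge0$ and $S-D=nr$, the supply $S$ serves every point of $[0,D]$ under $F$. This proves (ii).

For (i), take any such pair, for instance $S=nr^+$ and $D=(-nr)^+$. We have just shown that (XSP3–9) are solvable. Constraint (XSP1) holds because each $nr^i$ is balanced. Finally, (1) with $d=D$ gives $q\le S$ and $\mathbf 1\cdot q=\mathbf 1\cdot D=\mathbf 1\cdot S$. Thus $q=S$ and $H\,nr=H(q-D)\le F$, which is (XSP2). ∎

For comparison, the argument of MRP for part (i) can be condensed as follows. Stack all the variables in a vector $u$ and write each equation as two inequalities. Then (XSP1–9) read $Au\le BW$, where $A$ and $B$ do not depend on $W$ and the entries of $B$ are $0$ or $1$. For points $u^i\in XSP[W^i]$ that project on $nr^i$,

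$$
A\sum_i f_iu^i\ \le\ B\sum_i f_iW^i\ \le\ BF .
$$

This certifies one particular pair $(S,D)$, inherited from the points $u^i$. Part (ii) concerns the pair chosen by the market, and MRP use netting and shifting to pass from one to the other. The price inequalities certify all pairs at once.

## 4. Netting, Shifting and Inscribed Boxes via Prices

Nothing in this section is needed for Theorem 1. We show that the Price Lemma also yields the results of MRP that the proof bypasses.

**Proposition 1.** *Capacities $W$ are secure for a balanced exchange $nr$ if and only if*

$$
\pi^+\cdot nr+\mu\cdot W\ge0\qquad\text{for every price pair }(\pi,\mu). \tag{3}
$$

*In that case, every triple $(nr,S,D)$ with $S,D\ge0$ and $S-D=nr$ extends to a point of $XSP[W]$.*

*Proof.* Necessity is the implication (a) ⇒ (b). Conversely, assume (3) and take any such $S$ and $D$. By Lemma 1, $S$ serves every point of $[0,D]$ under $W$, so (XSP4–9) are solvable. Constraints (XSP1) and (XSP3) hold by assumption, and (XSP2) follows from $d=D$ as in the proof of Theorem 1. ∎

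The four auxiliary results of MRP follow directly.

- **Extreme scenarios suffice** (their Proposition 1). This is the equivalence of (a) and (c).
- **Netting and shifting** (their Lemmas 1 and 2). Both operations replace $(S,D)$ by another non-negative pair with the same difference. They preserve feasibility by the last assertion of Proposition 1.
- **Equivalence of the two formulations** (their Proposition 2). A matching satisfies the deliverability requirement if and only if its net position lies in $Proj_{nr}(XSP)$, because each condition is equivalent to (3) with $W=F$.

The secure capacities used for inscribed boxes can also be read from (3).

**Proposition 2 (MRP).** *Let $v$ be a balanced exchange with $v_z\ge0$ in every zone except one zone $l$. Then $W=(Hv)^+$ is secure for $v$.*

*Proof.* Let $(\pi,\mu)$ be a price pair. If $\pi_l\le0$, then both $\pi^+\cdot v$ and $\mu\cdot W$ are non-negative. If $\pi_l>0$, then

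$$
\pi^+\cdot v\ \ge\ \pi\cdot v\ =\ -\mu\cdot Hv\ \ge\ -\mu\cdot W .
$$

In both cases (3) holds. ∎

The model $IBME$ of MRP imposes (INAP) on finite families of such exchanges, normalized by $v_l=-1$, with these capacities. Their model $IBBE$ allows only the bilateral ones. By Theorem 1, both models enforce reserve deliverability.

## 5. Conclusions

A balanced reserve exchange is deliverable exactly when it passes the price test (3). The test involves supply and demand only through their difference, which explains why deliverability does not depend on the order book. It is linear in the exchange and the capacities jointly, which gives the inner approximation theorem.

The test ranges over all price pairs, so it does not by itself give an efficient algorithm for the exact problem. Using its inequalities as cuts, alongside the inner approximations of MRP, is a possible direction for further work.
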